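# Sublinear-Round Matroid Intersection by Iterating a Monotone Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blikstad [ICALP'22] proved that a largest common independent set of two matroids on $n$ elements can be found deterministically, with polynomially many queries, in $O(n^{3/4})$ rounds of rank queries or $O(n^{7/8})$ rounds of independence queries. Blikstad and Tu [SOSA'25] later gave a simpler auction algorithm and lowered the exponents to $2/3$ and $5/6$.

We give a still simpler proof, which also attains the exponents $2/3$ and $5/6$. We write down $k$ copies of the ground set and define a monotone map on the subsets of this list. One counting argument shows that *every* set that the map barely moves yields a nearly optimal solution, and iterating the map finds such a set by the pigeonhole principle. As in both earlier proofs, classical augmenting paths then finish the job. The proof uses no blocking flows, prices or weights, and the iteration maintains no independent set.

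**Keywords and phrases** Matroid Intersection, Parallel Algorithms, Fixed Points

## 1 Introduction

**Matroid intersection.** Let $\mathcal M_1=(V,\mathcal I_1)$ and $\mathcal M_2=(V,\mathcal I_2)$ be matroids on a set $V$ of $n\ge 1$ elements. The task is to find a set in $\mathcal I_1\cap\mathcal I_2$ of the maximum possible size, which we call $r$. Bipartite matching is the best-known special case.

**Oracle access and parallel rounds.** An algorithm sees the matroids only through queries. It names a set and one of the matroids, and learns either whether the set is independent (an *independence query*) or what its rank is (a *rank query*). Queries are submitted in batches, called *rounds*, and each batch is fixed before any of its answers arrive. We want few rounds and $\mathrm{poly}(n)$ queries overall.

**Previous work.** The classical augmenting path method [1, 7, 14] gains one element per round, so it takes $O(n)$ rounds. Chakrabarty, Chen and Khanna [4] showed that $\tilde\Omega(n^{1/3})$ rounds are necessary, even with rank queries. Blikstad [2] obtained the first sublinear bounds: $O(n^{3/4})$ rounds of rank queries and $O(n^{7/8})$ rounds of independence queries. His proof parallelizes the augmenting sets of [5], using the basis algorithms of Karp, Upfal and Wigderson [11]. Faster randomized basis algorithms are now known [13], but we consider only deterministic algorithms.

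The simplest earlier proof that we know is the batch auction of Blikstad and Tu [3], which takes $O(n^{2/3})$ and $O(n^{5/6})$ rounds respectively. They also give finer bounds in terms of $r$ and treat the weighted problem, neither of which we pursue. More recently, Huang and Kobayashi [10] connected auctions for matroid intersection with Fleiner's matroid version of stable matching [8], and obtained sequential and streaming approximation algorithms.

**Our results.** We give a short proof of the following theorem. Since $2/3<3/4$ and $5/6<7/8$, it contains the main theorem of [2].

▶ **Theorem 1** (Sublinear-round Matroid Intersection). *For any two matroids on a common $n$-element ground set, a largest common independent set can be found deterministically, with $\mathrm{poly}(n)$ queries in total, in*

- *$O(n^{2/3})$ rounds of rank queries, or*
- *$O(n^{5/6})$ rounds of independence queries.*

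▶ Remark 2. These bounds are those of [3]; our contribution is the proof. Beyond elementary properties of rank and span, we quote only the textbook augmenting path theorem (Lemma 6), which [2] and [3] also quote.

### 1.1 Technical Overview

**A monotone map.** Write the ground set $k$ times in a row. Given a set $X$ of entries of this list, let $Y$ consist of all entries not spanned in $\mathcal M_1$ by the entries of $X$ to their left. Then let $Z$ consist of all entries not spanned in $\mathcal M_2$ by the entries of $Y$ to their right. We show that, whatever $X$ is, the set $X\cap Y\cap Z$ is independent in both matroids and
$$|X\cap Y\cap Z|\ \ge\ r-r/k-|X\triangle Z|.$$
The map $X\mapsto Z$ costs two rounds of rank queries and preserves inclusion. Starting from the full list, its iterates therefore shrink, and one of the first $k^2$ steps loses at most $n/k$ entries. At that step we are within $2n/k$ augmenting paths of the optimum.

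**What becomes simpler.** The proof in [2] needs distance layers, partial augmenting sets, phase invariants, two refinement procedures, valid paths and a clean-up step. The auction in [3] replaces these by a capped price and two alternately updated weights for each element. It maintains two maximum-weight bases, breaking ties in favour of the previous bases. Its guarantee rests on an invariant of the run [3, Claim 3.1], proved by basis exchange and a case analysis. The analysis in [10] likewise rests on invariants of the run (Lemmas 3.3 and 3.5 there).

Our inequality holds for every $X$, so the quality of the output does not depend on how $X$ was reached. In turn, the bound on the number of iterations uses nothing about matroids except that span is monotone. We also need no parallel algorithm for maximum-weight bases.

**Origin of the ideas.** Combining two ordered matroids into a monotone map is Fleiner's approach to stable matchings and matroid kernels [8] (see also [9]), and our map is a variant of his. Huang and Kobayashi [10] brought his framework to approximate matroid intersection. Kavitha [12] showed that stable matching with $k$ priority levels gives a nearly maximum bipartite matching, and Csáji, Király and Yokoi [6] used matroid kernels on duplicated elements.

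Stopping when a step is small, and cutting at a level that holds few solution elements, both follow [3]. Finishing with single augmenting paths follows [2]. What we add is the inequality for arbitrary sets (Lemma 11), which joins these ideas without an auction analysis.

## 2 Preliminaries

▶ **Definition 3** (Set notation). We abbreviate $X\cup\{e\}$ to $X+e$ and $X\setminus\{e\}$ to $X-e$, and write $\triangle$ for symmetric difference. In a linearly ordered ground set, $X_{<e}$ and $X_{>e}$ denote the sets of elements of $X$ strictly before and strictly after $e$.

### Matroids

▶ **Definition 4** (Matroid, rank and span). A *matroid* is a finite set together with a non-empty family of *independent* subsets. The family is closed under taking subsets, and any independent set can be extended by an element of any larger one. A *basis* of a set $X$ is a maximal independent subset of $X$. All bases of $X$ have the same size, the *rank* $\mathrm{rk}(X)$. The *span* of $X$ is
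$$\mathrm{span}(X)=\{e:\mathrm{rk}(X+e)=\mathrm{rk}(X)\}.$$
A subscript $i\in\{1,2\}$ refers to the matroid $\mathcal M_i$.

We use the following elementary facts. Span is monotone under inclusion, and $\mathrm{rk}(\mathrm{span}(X))=\mathrm{rk}(X)$. The bases of $X$ are the independent subsets of $X$ with the same span as $X$. If $I$ is independent and $e\notin I$, then $I+e$ is independent exactly when $e\notin\mathrm{span}(I)$.

### The Exchange Graph

▶ **Definition 5** (Exchange graph). For $S\in\mathcal I_1\cap\mathcal I_2$, the digraph $G(S)$ has vertex set $V\cup\{s,t\}$. For $a\in S$ and $b\in V\setminus S$, it has the arcs

- $s\to b$ if $S+b\in\mathcal I_1$, and $a\to b$ if $S-a+b\in\mathcal I_1$;
- $b\to t$ if $S+b\in\mathcal I_2$, and $b\to a$ if $S-a+b\in\mathcal I_2$.

▶ **Lemma 6** (Augmenting paths [1, 14]; see [15, Section 41.2]). *Let $S\in\mathcal I_1\cap\mathcal I_2$. If $G(S)$ has no $(s,t)$-path, then $|S|=r$. If $W$ is the set of inner vertices of a shortest $(s,t)$-path, then $S\triangle W$ is a common independent set of size $|S|+1$.*

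Each possible arc is decided by one query of either kind. So one round of $O(n^2)$ queries either enlarges $S$ or shows that it is optimal.

## 3 Warm-up: One Matroid

We need two known facts about a single matroid, and we prove both. The first is the correctness of the greedy algorithm.

▶ **Lemma 7** (Greedy basis). *Let $X$ be a set in a matroid with a linearly ordered ground set, and let $A=\{e\in X: e\notin\mathrm{span}(X_{<e})\}$. For every prefix $P$ of the ground set, $A\cap P$ is a basis of $X\cap P$. In particular, $A$ is independent.*

**Proof.** We use induction on $|P|$, the empty prefix being trivial. Let $e$ be the last element of $P$, so that $A_{<e}$ is a basis of $X_{<e}$. If $e\in A$, then $e$ lies outside their common span, and $A_{<e}+e$ is a basis of $X_{<e}+e$. Otherwise $e\notin X$ or $e$ lies in that span, and $A_{<e}$ is still a basis of $X\cap P$. ◀

The second fact lets us design the algorithm for rank queries only.

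▶ **Lemma 8** (Simulating a rank query, Karp–Upfal–Wigderson [11]). *In a matroid on $n$ elements, the rank of any set $U$ can be computed deterministically in at most $2\lceil\sqrt n\rceil$ rounds of at most $n$ independence queries each.*

**Proof.** Let $q=\lceil\sqrt n\rceil$. Split $U$ into at most $q$ lists of length at most $q$, and set $I=\emptyset$. In each round, query $I\cup P$ for every non-empty prefix $P$ of every list.

- If $I\cup L$ is independent for some non-empty list $L$, move all elements of one such list into $I$.
- Otherwise, in each non-empty list take the shortest prefix $P$ for which $I\cup P$ is dependent, and delete its last element $x$. This $x$ is spanned by $I\cup(P-x)$, no element of which is deleted in this round.

In both cases $I$ stays independent, and $I$ together with the lists still spans $U$. The first case empties a list and the second shortens every non-empty list, so each occurs at most $q$ times. Once all lists are empty, $\mathrm{rk}(U)=|I|$. ◀

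## 4 Finding a Largest Common Independent Set

The main step is the following additive approximation.

▶ **Theorem 9** (Additive approximation). *For every integer $k\ge1$, a common independent set of size at least $r-2n/k$ can be found deterministically in at most $2k^2$ rounds of at most $2kn$ rank queries each.*

**Exact algorithm.** We first deduce the main result from it.

**Proof of Theorem 1.** Run the algorithm of Theorem 9, and then apply Lemma 6 until the set is optimal. The augmentations take at most $2n/k+1$ rounds.

With rank queries, the total is at most $2k^2+2n/k+1$ rounds. This is $O(n^{2/3})$ for $k=\lceil n^{1/3}\rceil$.

With independence queries, simulate all the rank queries of each round of Theorem 9 side by side, using Lemma 8. The total is at most $4k^2\lceil\sqrt n\rceil+2n/k+1$ rounds. This is $O(n^{5/6})$ for $k=\lceil n^{1/6}\rceil$.

In both cases every round has $\mathrm{poly}(n)$ queries. ◀

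It remains to prove Theorem 9.

### 4.1 The Monotone Map

Let $E=E_1\cup\dots\cup E_k$ consist of $k$ disjoint copies of $V$, called *blocks*. Fix a linear order on $E$ that lists $E_1$ first, then $E_2$, and so on.

Extend both matroids to $E$ by making the copies of each element parallel. That is, the rank of $X\subseteq E$ is the rank of the set of elements of $V$ that have a copy in $X$. A rank query on $E$ is thus a single rank query on $V$, and each block is a copy of the original instance. A common independent set in $E$ contains at most one copy of each element, so it gives a common independent set of the same size in $V$.

▶ **Definition 10** (Forward and backward maps). For $X,Y\subseteq E$, let
$$f(X)=\{e\in E: e\notin \mathrm{span}_1(X_{<e})\},\qquad g(Y)=\{e\in E: e\notin\mathrm{span}_2(Y_{>e})\}.$$

Note that $e$ ranges over all of $E$, not only over $X$ or $Y$. Since span is monotone, both $f$ and $g$ reverse inclusion. Hence $g\circ f$ preserves inclusion.

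### 4.2 Approximate Fixed Points Give Large Solutions

▶ **Lemma 11.** *Let $X\subseteq E$ be arbitrary, and put $Y=f(X)$ and $Z=g(Y)$. Then $S=X\cap Y\cap Z$ is a common independent set, and*
$$|S|\ \ge\ r-r/k-|X\triangle Z|.$$

**Proof.** The set $A=X\cap Y$ is the greedy basis of $X$ in $\mathcal M_1$, as in Lemma 7. Likewise, $B=Y\cap Z$ is the greedy basis of $Y$ in $\mathcal M_2$ for the reversed order. So $S=A\cap B$ is independent in both matroids. In particular $|S|\le r$, and some block $E_j$ satisfies $|S\cap E_j|\le r/k$.

Let $P=E_1\cup\dots\cup E_j$ and $Q=E_j\cup\dots\cup E_k$, and let $S^*\subseteq E_j$ be a common independent set of size $r$. The definition of $f$ gives $S^*\setminus Y\subseteq\mathrm{span}_1(X\cap P)$, and clearly $S^*\cap Y\subseteq Y\cap Q$. By Lemma 7,
$$|S^*\setminus Y|\le \mathrm{rk}_1(X\cap P)=|A\cap P|,\qquad |S^*\cap Y|\le\mathrm{rk}_2(Y\cap Q)=|B\cap Q|.$$
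The sets $A\cap P$ and $B\cap Q$ have intersection $S\cap E_j$. Their union lies in $A\cup B=Y\cap(X\cup Z)$, which is contained in $S\cup(X\triangle Z)$. Adding the two inequalities therefore gives
$$r\ \le\ |A\cap P|+|B\cap Q|\ \le\ |S|+|X\triangle Z|+r/k. \qquad ◀$$

### 4.3 Finding an Approximate Fixed Point

**Algorithm 1** Additive approximation with parameter $k$.

> 1. $X\leftarrow E$.
> 2. Compute $Y\leftarrow f(X)$, and then $Z\leftarrow g(Y)$.
> 3. If $|X\triangle Z|\le n/k$, return $X\cap Y\cap Z$, read as a subset of $V$.
> 4. Set $X\leftarrow Z$ and go to line 2.

**Correctness.** By Lemma 11, the output is a common independent set of size at least $r-r/k-n/k\ge r-2n/k$.

**Rounds of adaptivity.** Let $X_0=E$ and $X_{i+1}=g(f(X_i))$. We have $X_0\supseteq X_1$, and $g\circ f$ preserves inclusion, so by induction
$$X_0\supseteq X_1\supseteq X_2\supseteq\cdots.$$
The $k^2$ sets $X_i\triangle X_{i+1}$ with $0\le i<k^2$ are therefore disjoint. As $|E|=kn$, one of them has at most $n/k$ elements. Hence line 2 is executed at most $k^2$ times.

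To evaluate $f(X)$, query $\mathrm{rk}_1(X_{<e})$ and $\mathrm{rk}_1(X_{<e}+e)$ for all $e\in E$ at once. This is one round of $2kn$ queries, and $g$ is evaluated in the same way. The algorithm thus uses at most $2k^2$ rounds, which proves Theorem 9. ◀

▶ Remark 12. The approximation theorem [2, Theorem 18] follows as well. For $0<\varepsilon<1$, take $k=\lceil1/\varepsilon\rceil$ and replace $n/k$ in line 3 by a positive integer $\Delta$. There are then at most $kn/\Delta+1$ iterations, and at most $\Delta$ augmentations bring the size to at least $(1-\varepsilon)r$. With $\Delta=\lceil\sqrt{kn}\rceil$ this takes $O(\sqrt{n/\varepsilon})$ rounds of rank queries. With $\Delta=\lceil n^{3/4}\sqrt k\rceil$ it takes $O(n^{3/4}/\sqrt\varepsilon)$ rounds of independence queries. The auction of [3] offers the same trade-off.
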